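\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bT}{\mathbb T}
\newcommand{\bI}{\mathbb I}
\newcommand{\bB}{\mathbb B}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\Pp}{\mathcal P_p(\bR^d)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Eval}{Eval}
\DeclareMathOperator{\Comp}{Comp}
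\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{The Complexity of Derivative-Free Optimization\\ over Probability Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many evaluations are needed to minimize a non-differentiable functional on Wasserstein space that is convex along mixtures. If the functional is $\alpha$-H\"older continuous and has a minimizer supported in $[0,1]^d$, $d\ge2$, then accuracy $\delta$ costs $\delta^{-d/\alpha}$ evaluations. This is also the cost of minimizing an $\alpha$-H\"older function of a single point of $[0,1]^d$, and it is the square root of the cost of general derivative-free convex optimization after discretization. The bound is attained by a multiscale method that only compares pairs of empirical measures, and no randomized method with exact values at arbitrary measures does better. For quasiconvex functionals on the $p$-Wasserstein space, the same exponent holds if and only if $d\ge2p$. Under a growth condition, the method adapts to the unknown intrinsic dimension of the minimizer. As an application, we find the number of evaluations needed to produce a feedback control that attains the $\eps\ln(1/\eps)$ error of Qiu's stochastic control method.
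\end{abstract}

\section{Introduction}

This paper studies the global optimization problem
\begin{equation}\label{prob}
\cV_0=\min_{\mu\in\Pp}G(\mu),
\end{equation}
where $1\le p<\infty$, the space $\Pp$ of probability measures with finite $p$-th moment carries the Wasserstein distance $\cW_p$, and $G$ is known only through its values.

Qiu \cite{Qiu} proposed a stochastic control method that treats \eqref{prob}, with $p=2$, in parallel with global optimization over $\bR^d$. For H\"older continuous $G$, he showed that the regularized problem
\begin{equation}\label{mfc}
\inf_\theta\Big\{G(\mathcal L(X_1))+\frac\eps2\,\E\int_0^1|\theta_t|^2dt\Big\},\qquad dX_t=\theta_t\,dt+dW_t,\quad X_0=x_0,
\end{equation}
has value at most $\cV_0+C\eps\ln(1/\eps)$. The optimal feedback of its $N$-particle version is derivative-free. It is, however, an average with weights $\exp(-NG(\mu^N)/\eps)$, which collapse for large $N$, and the experiments in \cite{Qiu} use a heuristic localization instead. It is thus left open how many values of $G$ are really needed, and how much more expensive optimization over measures is than optimization over points. We answer these questions.

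\subsection{Formulation of the problem}

Put $Q=[0,1]^d$. We keep the H\"older condition of \cite{Qiu} and assume that a box containing a minimizer is known. After rescaling, this reads as follows.

\begin{ass}\label{ass}
For some $\alpha\in(0,1]$, we have $|G(\mu)-G(\nu)|\le\cW_p(\mu,\nu)^\alpha$ for all $\mu,\nu\in\Pp$, and $G$ has a global minimizer $\mu^*$ supported in $Q$.
\end{ass}

Convexity always refers to the mixtures $\mu_t=(1-t)\mu_0+t\mu_1$. We call $G$ \emph{quasiconvex} if $G(\mu_t)\le\max\{G(\mu_0),G(\mu_1)\}$ for $0<t<1$, with strict inequality when $G(\mu_0)\ne G(\mu_1)$. Every strictly increasing function of a convex functional is quasiconvex. We consider two classes of functionals satisfying Assumption \ref{ass}, and attach an exponent to each:
\[
\sigma=\alpha\ \text{ for the convex class},\qquad \sigma=p\ \text{ for the quasiconvex class}.
\]
Members of these classes are in general neither differentiable nor convex in the sense of Lions, which is the sense used in \cite{Qiu}. The convex class contains $\int g\,d\mu$ for non-convex H\"older functions $g$, and hence the Euclidean problem. Other examples are suprema of such functionals, such as $\cW_1(\cdot,\mu^*)$ and maximum mean discrepancies, and energies with positive definite Lipschitz kernels.

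An algorithm may be adaptive and randomized; its queries and output are measurable functions of a random seed and of the previous answers. It \emph{reaches accuracy $\delta$} on a class if, for each $G$ in the class, its output $\hat\mu$ satisfies $G(\hat\mu)\le\cV_0+\delta$ with probability at least $9/10$. We write
\begin{itemize}
\item $\Eval(\delta)$ for the least number of queries that suffices when a query returns the exact value $G(\mu)$ at an arbitrary $\mu\in\Pp$;
\item $\Comp(\delta)$ for the least number that suffices when a query consists of two empirical measures $\mu,\nu$ on $Q$ and returns only whether $G(\mu)>G(\nu)$.
\end{itemize}
Clearly $\Eval(\delta)\le2\Comp(\delta)$. Comparisons are all that the algorithms of \cite{Qiu} retain in the limit $\eps\to0$. For reference, minimizing an $\alpha$-H\"older function on $Q$ from its point values takes of order $\delta^{-d/\alpha}$ queries \cite{NY,Novak}.

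\subsection{Main results}

\begin{thm}[Complexity]\label{thm-main}
For either class, there are $c,C>0$, depending only on $d,p,\alpha$, such that for all small $\delta$, with $r=\delta^{1/\alpha}$ and $\ell=\ln(1/\delta)$,
\begin{equation}\label{main}
c\,\ell^{-C}\,r^{-\max\{d,\frac{4\sigma d}{d+2\sigma}\}}\le\Eval(\delta)\le2\Comp(\delta)\le C\,\ell^{8}\,r^{-\max\{d,2\sigma\}}.
\end{equation}
Hence, up to logarithmic factors, both complexities equal $\delta^{-d/\alpha}$ if and only if $d\ge2\sigma$. For the convex class this includes every $d\ge2$.
\end{thm}

The algorithm behind the upper bound makes polynomially many arithmetic operations in $1/\delta$. Its queries have $N\le\delta^{-C}$ particles, placed on a grid of $n=O(\delta^{-d/\alpha})$ points. So it finds all $n$ weights of an approximate minimizer with a polylogarithmic number of comparisons per weight. Some structural hypothesis is needed: under Assumption \ref{ass} alone, the complexity is at least $\exp(c\,\delta^{-d/\alpha})$ (Proposition \ref{prop-nonconvex}).

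In measure-matching problems the minimizer often has a small intrinsic dimension. Let $q(t)$ be the least cardinality of a set $Z\subset Q$ with $\|\dist(\cdot,Z)\|_{L^p(\mu^*)}\le t$.

\begin{thm}[Intrinsic dimension]\label{thm-adapt}
Let $G$ belong to the quasiconvex class, and suppose that for a known $K\ge1$,
\begin{equation}\label{growth}
G(\mu)-\cV_0\ge\big(\cW_p(\mu,\mu^*)/K\big)^\alpha\quad\text{for all $\mu$ supported in $Q$}.
\end{equation}
Suppose that $q(t)\le C_*t^{-d_*}$ for $0<t\le\sqrt d$, where $d_*\in[0,d]$. For $r\in(0,1/2)$ there is an algorithm, not depending on $C_*$ or $d_*$, which with probability at least $9/10$ returns $\hat\mu$ with $\cW_p(\hat\mu,\mu^*)\le r$ after at most
\[
C\,C_*\,r^{-\max\{d_*,2p\}}\ln^{11}(1/r)
\]
comparisons, where $C$ depends only on $d,p,\alpha,K$. For integers $d_*\ge2p$, the exponent is optimal.
\end{thm}

\begin{cor}[The regularized control problem]\label{cor-control}
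Let $p=2$, $d\ge2$, $x_0\in Q$, and let $\eps$ be small. For $G$ in the convex class, $C\eps^{-d/\alpha}\ln^8(1/\eps)$ comparisons yield, with probability at least $9/10$, an explicit one-particle feedback $\hat\theta(t,x)$ whose cost in \eqref{mfc} is at most $\cV_0+C\eps\ln(1/\eps)$. Up to logarithmic factors, every method with this guarantee needs $\eps^{-d/\alpha}$ evaluations.
\end{cor}

\subsection{Literature, contributions, and organization of the paper}

\paragraph{Literature.} Cheung and Qiu \cite{CQ} extended the method of \cite{Qiu} to measures on Hilbert spaces and bounded the Monte Carlo error of the feedback under moment conditions on the weights. To our knowledge, neither work bounds the number of evaluations in terms of the accuracy. Mean-field Langevin dynamics, entropic fictitious play and mirror descent minimize convex functionals globally \cite{HRSS,CRW,Chizat}, but they require the first variation of $G$.

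One may also restrict a convex $G$ to a grid of $n\asymp\delta^{-d/\alpha}$ points and use a general derivative-free method. Up to logarithms, this costs $n^2$ evaluations \cite{Protasov,LSV}. If $G$ is Lipschitz in total variation, mirror descent \cite{NY} with finite differences costs $n\delta^{-2}$. For a $\cW_1$-Lipschitz functional in the plane both bounds are $\delta^{-4}$, whereas Theorem \ref{thm-main} gives $\delta^{-2}$. Kerger \cite{Kerger} and Zhang, Zhang, Qi and Lin \cite{ZZQL} recently proved that nearly $n^2$ evaluations are necessary for general convex functions of $n$ variables, so the improvement must use the Wasserstein geometry. Optimization from comparisons has been studied in Euclidean spaces under smoothness, sparsity of the gradient, or regularity of the level sets; see \cite{JNR,Cai,SX}.

Our proofs borrow several ideas. Dyadic decompositions are the usual tool for empirical Wasserstein distances \cite{FG,WB}, where the threshold $d=2p$ also appears, and they are used algorithmically in online learning \cite{CGGG}. Identity \eqref{pdl} is a form of the regret decomposition on trees \cite{KL,ZJBP}. Sampling coordinates in proportion to their size is familiar from \cite{GK}, and adaptive coordinate scales from \cite{DHS}. Lemma \ref{lem-flat} is a level-set analogue of the observation in \cite{LSV} that a convex function is almost affine near a random point. Lemma \ref{lem-select} adapts stable sketches and precision sampling \cite{Indyk,AKO,JST}. The lower bound uses the Gaussian instances and the posterior mean method of \cite{ZZQL}.

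\paragraph{Contribution.} The new ingredients are the following.
\begin{itemize}
\item A method on trees whose cost is a \emph{sum} over the nodes, each node paying only for the precision needed at its own scale (Theorem \ref{thm-tree}). It needs no bound on gradients and no knowledge of where the minimizer puts its mass.
\item The resulting optimal bounds on Wasserstein space, in the worst case and in terms of the intrinsic dimension.
\item Lower bounds which show that $2\alpha$ and $2p$ are exactly the critical dimensions of the two classes.
\end{itemize}

\paragraph{Organization of the paper.} Section \ref{sec-tree} presents the method for measures on a finite set. Section \ref{sec-measure} proves the upper bound in Theorem \ref{thm-main}, Theorem \ref{thm-adapt} and Corollary \ref{cor-control}. Section \ref{sec-lower} contains the lower bounds, and Section \ref{sec-conclusion} concludes. Two technical lemmas are proved in Appendices \ref{app-select} and \ref{app-posterior}.

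\section{Optimization over measures on a finite set}\label{sec-tree}

In this section and in the appendices, all constants are absolute. Let $\bT$ be a finite rooted tree in which each internal node $v$ has two children $v0$ and $v1$. Let $n\ge2$ be the number of leaves and $\bI$ the set of the $n-1$ internal nodes. Denote by $\Sigma\subset\bR^n$ the set of probability vectors on the leaves, by $\lambda$ the uniform one, and by $H$ the space of vectors whose entries sum to zero. For $\nu\in\Sigma$, let $\nu(v)$ be the mass of the leaves below $v$. We fix a continuous quasiconvex function $F:\Sigma\to\bR$ and put
\[
\varpi(t)=\sup\{|F(x)-F(y)|:\ \|x-y\|_{TV}\le t\},\qquad \|\cdot\|_{TV}=\tfrac12\|\cdot\|_1 .
\]

\subsection{From comparisons to linear measurements}

Fix $\kappa,\eta\in(0,\frac12]$, a radius $0<\rho\le R:=\kappa/(2n)$, and an integer $N\ge2\sqrt n/(\rho\eta)$. For $y\in\Sigma$, let $[y]\in\Sigma$ be obtained by rounding each entry up or down to a multiple of $1/N$. Thus $[y]$ is an empirical measure of $N$ particles, and
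\begin{equation}\label{round}
|[y]-y|\le\rho\eta/2,\qquad\|[y]-y\|_{TV}\le\kappa .
\end{equation}
For $\mu\in\Sigma$, set
\[
\bB(\mu)=\{(1-\kappa)\mu+\kappa\lambda+z:\ z\in H,\ |z|\le R\}.
\]
The \emph{sign test} at $x\in\bB(\mu)$ in the direction $z\in H\setminus\{0\}$ returns $+1$ if
\[
F\big([x+\rho z/|z|]\big)>F\big([x-\rho z/|z|]\big),
\]
and $-1$ otherwise. Both points lie in $\Sigma$, and the test is one comparison. For $z=0$ it returns $-1$. We call $x$ \emph{flat, with normal $f$}, if $f\in H$ is a unit vector such that
\begin{enumerate}
\item[(a)] $\ip f{y-x}\le0$ for all $y\in\Sigma$ with $F(y)\le F(x)$;
\item[(b)] the sign test at $x$ returns $\sgn\ip fz$ for every $z\in H$ with $|\ip fz|>\eta|z|$.
\end{enumerate}

\begin{lem}\label{lem-flat}
Let $X$ be uniform on $\bB(\mu)$. Outside an event of probability at most $Cn^{5/2}\rho/(\kappa\eta^2)$, the point $X$ minimizes $F$ or is flat.
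\end{lem}

\begin{proof}
\textbf{Step 1.} Let $\mathcal O=\{F>\min F\}$ and $\cK_x=\{y\in\Sigma:F(y)\le F(x)\}$, a closed convex set. A point $x\in\mathcal O$ is not interior to $\cK_x$ in $x+H$. Otherwise it would lie strictly between a minimizer and some $x'\in\cK_x$. Quasiconvexity would then give first $F(x')=F(x)$ and next $F(x)<F(x')$. Hence there is a unit vector $f=f(x)\in H$ satisfying (a), and we choose it measurably in $x$.

Let $Z$ be a standard Gaussian vector in $H$, independent of $X$, and put $g(x)=\bP(x+\rho Z\in\cK_x)$. By (a), $g\le\frac12$ on $\mathcal O$. Put $Y=X+\rho Z$ and $\bB=\bB(\mu)$. Then
\[
\bP(Y\notin\bB)\le n\rho\,\E|Z|/R\le2n^{5/2}\rho/\kappa,
\]
and the law of $(X,Y)$ restricted to $\bB\times\bB$ is symmetric. If $X\in\mathcal O$ and $F(Y)\ge F(X)$, then $Y\in\mathcal O$. By symmetry,
\[
\bP\big(X\in\mathcal O,\ Y\in\bB,\ F(Y)\ge F(X)\big)\le\bP\big(X\in\mathcal O,\ Y\in\bB,\ F(Y)\le F(X)\big).
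\]
The right side is at most $\E[1_{\mathcal O}(X)g(X)]$. Therefore
\begin{equation}\label{deficit}
\E\big[1_{\mathcal O}(X)(1-2g(X))\big]\le2n^{5/2}\rho/\kappa .
\end{equation}

\textbf{Step 2.} Let $x\in\mathcal O\cap\bB$. Suppose that
\begin{equation}\label{dent}
x+\rho z\notin\cK_x\quad\text{for some $z\in H$ with $|z|\le2$ and $\ip fz\le-\eta/2$}.
\end{equation}
By separation, there is a unit vector $b\in H$ such that $x+\rho z'\notin\cK_x$ whenever $\ip b{z'-z}>0$. Hence
\[
\tfrac12-g(x)\ge\bP\big(\ip fZ\le0,\ \ip b{Z-z}>0\big).
\]
Let $P$ be the projection onto the span of $f$ and $b$, which has dimension at most two. The last event occurs when $PZ$ lies in one half of the ball with centre $Pz$ and radius $\eta/2$. Its probability is thus at least $c\eta^2$. By \eqref{deficit} and Markov's inequality, outside an event of the stated probability, either $X\notin\mathcal O$ or \eqref{dent} fails at $x=X$.

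Assume the latter, and let $\ip fz>\eta|z|$. By \eqref{round} and (a), $[x+\rho z/|z|]\notin\cK_x$. By \eqref{round} and the failure of \eqref{dent}, $[x-\rho z/|z|]\in\cK_x$. So the test returns $+1$. The case $\ip fz<-\eta|z|$ is symmetric.
\end{proof}

Finding the whole normal would take at least of order $n$ comparisons. The next lemma samples its coefficients in proportion to their size at polylogarithmic cost. It is proved in Appendix \ref{app-select}.

\begin{lem}\label{lem-select}
There are constants $C_0,C_0'$ with the following property. Let $a_0\in(0,1]$, $\gamma\in(0,\frac14]$, $k=\lceil C_0\ln(n/\gamma)\rceil$ and $\eta\le(a_0\gamma/n)^{C_0'}$. There is a randomized procedure \textsc{Select} which, given $x$ and vectors $z_v\in H$, $v\in\bI$, with $|z_v|\le2$, makes at most $Ck^3$ sign tests at $x$ and returns a set $J\subset\bI$ with signs $(\varsigma_v)_{v\in J}$. If $x$ is flat with normal $f$, and the numbers $a_v=\ip f{z_v}$ satisfy $\|a\|_1\ge a_0$, then there is a random set $J^\circ\subset\bI$ on the same probability space such that
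\begin{enumerate}
\item[(i)] with probability at least $1-\gamma$, $J=J^\circ$ and $\varsigma_v=\sgn a_v$ for all $v\in J$;
\item[(ii)] $\bP(v\in J^\circ)=\chi|a_v|$ for some $\chi>0$ not depending on $v$;
\item[(iii)] $\bP(J^\circ\ne\emptyset)\ge1/(32k)$.
\end{enumerate}
\end{lem}

\subsection{The multiscale method and its convergence}

A vector $u\in[0,1]^{\bI}$ prescribes how mass is split at each node. It defines $m_v\in\Sigma$ recursively: $m_v$ is the unit mass at $v$ if $v$ is a leaf, and
\begin{equation}\label{split}
m_v=(1-u_v)m_{v0}+u_vm_{v1},\qquad e_v:=m_{v1}-m_{v0},\qquad v\in\bI .
\end{equation}
Choose step sizes $s_v>0$, $v\in\bI$, whose sum along each path from the root to a leaf is at most $\frac12$. Writing $v'\prec v$ when $v'$ is a strict ancestor of $v$, put
\[
\omega_v=s_v\prod_{v'\prec v}(1-s_{v'})\ \text{ for }v\in\bI,\qquad\omega_v=\prod_{v'\prec v}(1-s_{v'})\ \text{ for a leaf }v .
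\]
These numbers sum to one along each path from the root to a leaf. For $\nu\in\Sigma$, define
\[
\cN(\nu)=\Big\{\sum_{v\in\bT}\omega_v\,\nu(v)\,\zeta_v:\ \zeta_v\in\Sigma,\ \zeta_v(v)=1\Big\}\subset\Sigma .
\]
An element of $\cN(\nu)$ arises from $\nu$ by redistributing, within each node $v$, a fraction at most $s_v$ of the mass of $v$.

Given a failure probability $\beta\in(0,\frac12]$, set
\[
A=\sum_{v\in\bI}s_v^{-2},\qquad M=\frac A{\kappa\beta}\ge\max\{n,16\},\qquad B=48A\ln M .
\]
We take $a_0=M^{-4}$, $\gamma=M^{-C_1}$, $k$ as in Lemma \ref{lem-select}, $T=\lceil64kB\rceil$, $\eta=M^{-C_2}$, $\rho=M^{-C_3}$ and $N=\lceil M^{C_4}\rceil$. The constants $C_1,\dots,C_4$ are chosen in this order, so large that the requirements of the previous subsection hold, that $T\gamma\le\beta/4$, and that the probability in Lemma \ref{lem-flat} is at most $\beta/(4T)$.

\begin{algorithm}[H]
\caption{Multiscale comparison method}\label{alg}
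\begin{algorithmic}[1]
\State \textbf{Initialize:} $u_v\leftarrow\frac12$ and $w_v\leftarrow1$ for all $v\in\bI$.
\For{round $1$ to $T$}
\State Compute $m_v$ and $e_v$ by \eqref{split}; let $\mu\leftarrow m_{\rm root}$.
\State Draw $x$ uniformly from $\bB(\mu)$.
\State Let $\hat\mu\leftarrow[x]$ if this is the first round or $F(\hat\mu)>F([x])$.
\State $(J,\varsigma)\leftarrow$ \textsc{Select} at $x$, with $z_v=e_v/w_v$.
\For{$v\in J$}
\State $u_v\leftarrow$ the point of $[0,1]$ nearest to $u_v-\frac12s_v\varsigma_v$;\quad $w_v\leftarrow(1+\frac18s_v^2)\,w_v$.
\EndFor
\State Stop if some $w_v>M^3$.
\EndFor
\State \textbf{Output:} $\hat\mu$.
\end{algorithmic}
\end{algorithm}

The weight $w_v$ makes a node less likely to be selected each time it is updated. This keeps the nodes with large coefficients from using up the budget.

\begin{thm}\label{thm-tree}
Algorithm \ref{alg} makes at most $CA\ln^5M$ comparisons. For each $\nu\in\Sigma$, with probability at least $1-\beta$,
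\[
F(\hat\mu)\le\max_{\cN(\nu)}F+2\varpi(2\kappa).
\]
\end{thm}

\begin{proof}
There are at most $T\le CA\ln^2M$ rounds, each with at most $Ck^3\le C\ln^3M$ comparisons. Call $x$ \emph{good} if $F(x)\le\max_{\cN(\nu)}F+\varpi(2\kappa)$. By \eqref{round}, it suffices to show that a good point is drawn with probability at least $1-\beta$.

Put $\nu'=(1-\kappa)\nu+\kappa\lambda$. Define, for $v\in\bT$ in the first formula and $v\in\bI$ in the others,
\[
\pi_v=\nu'(v)\prod_{v'\prec v}(1-s_{v'})\ge\frac\kappa{2n},\qquad q_v=\frac{\nu'(v1)}{\nu'(v)},\qquad\bar q_v=(1-s_v)q_v+\frac{s_v}2\in[0,1].
\]
These numbers do not change during the run.

\textbf{Step 1.} Consider a round in which $x$ is flat, with normal $f$, and not good. Put $\Delta_v=\ip f{e_v}$. We claim that
\begin{equation}\label{key}
\sum_{v\in\bI}\pi_v(u_v-\bar q_v)\Delta_v\ge\frac12\sum_{v\in\bI}\pi_vs_v|\Delta_v| .
\end{equation}
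Let $i_v=1$ if $\Delta_v>0$ and $i_v=0$ otherwise, and consider
\[
\tilde\nu=\sum_{v\in\bI}s_v\pi_v\,m_{vi_v}+\sum_{v\text{ leaf}}\pi_v\,m_v\in\cN(\nu').
\]
We have $\pi_{v1}=\pi_v(1-s_v)q_v$ and $\pi_{v0}=\pi_v(1-s_v)(1-q_v)$. Hence, for $v\in\bI$,
\[
s_v\pi_vm_{vi_v}+\pi_{v0}m_{v0}+\pi_{v1}m_{v1}-\pi_vm_v=\pi_v\big(s_vi_v+(1-s_v)q_v-u_v\big)e_v .
\]
Summed over $\bI$, the left side telescopes to $\tilde\nu-\mu$. Since $i_v\Delta_v=\frac12(\Delta_v+|\Delta_v|)$, we obtain
\begin{equation}\label{pdl}
\ip f{\tilde\nu-\mu}=\sum_{v\in\bI}\pi_v\Big((\bar q_v-u_v)\Delta_v+\frac{s_v}2|\Delta_v|\Big).
\end{equation}
Write $x=(1-\kappa)\mu+\kappa\zeta$ with $\zeta\in\Sigma$, and put $y=(1-\kappa)\tilde\nu+\kappa\zeta$. As $\cN(\nu')\subset(1-\kappa)\cN(\nu)+\kappa\Sigma$, the point $y$ is within total variation distance $2\kappa$ of $\cN(\nu)$. Thus $y$ is good, and $F(y)<F(x)$. Property (a) gives $(1-\kappa)\ip f{\tilde\nu-\mu}=\ip f{y-x}\le0$, which proves \eqref{key}.

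\textbf{Step 2.} We check that Lemma \ref{lem-select} applies in such a round. For $i=0,1$ we have $|\ip f{m_{vi}-m_v}|\le|\Delta_v|$. Hence each entry of $f$ differs from $\ip f\mu$ by at most $\sum_v|\Delta_v|$. Since $f$ is a unit vector orthogonal to the constants, $\sum_v|\Delta_v|\ge n^{-1/2}$. So $a_v=\Delta_v/w_v$ satisfies $\|a\|_1\ge M^{-4}$.

Consider the potential
\[
\Phi=\sum_{v\in\bI}\frac{\pi_vw_v}{s_v}\,\phi_v,\qquad\phi_v=1+(u_v-\bar q_v)^2\in[1,2].
\]
An update of $v$ with $\varsigma_v=\sgn\Delta_v$ increases $\phi_v$ by at most $-s_v\varsigma_v(u_v-\bar q_v)+s_v^2/4$. The new $\phi_v$ is at most $2$, so the update increases $\Phi$ by at most
\[
\pi_vw_v\Big(-\varsigma_v(u_v-\bar q_v)+\frac{s_v}2\Big).
\]
Suppose that the nodes in $J^\circ$ are updated, with these signs. Node $v$ is then updated with probability $\chi|\Delta_v|/w_v$. By \eqref{key}, the conditional expectation of the increase of $\Phi$ is at most
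\begin{equation}\label{super}
\chi\sum_{v\in\bI}\pi_v\Big(-(u_v-\bar q_v)\Delta_v+\frac{s_v}2|\Delta_v|\Big)\le0 .
\end{equation}

\textbf{Step 3.} Define an ideal run, which uses the same random numbers as Algorithm \ref{alg} but updates the nodes in $J^\circ$ with the signs $\sgn\Delta_v$. It ends as soon as one of the following occurs:
\begin{enumerate}
\item[(E1)] a good point is drawn;
\item[(E2)] a point is drawn that is neither good nor flat;
\item[(E3)] some $w_v$ exceeds $M^3$;
\item[(E4)] $T$ rounds are completed without any of the above.
\end{enumerate}
By Lemma \ref{lem-select}(i), the two runs agree until then, outside an event of probability $T\gamma\le\beta/4$. Minimizers of $F$ are good, so (E2) has probability at most $\beta/4$ by Lemma \ref{lem-flat}.

By \eqref{super}, $\Phi$ is a nonnegative supermartingale along the ideal run. Its initial value is at most $\sum_v2/s_v\le A$. At (E3) we have $\Phi\ge\kappa M^3/n\ge4A/\beta$. By the maximal inequality, (E3) has probability at most $\beta/4$.

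As long as $w_v\le M^3$, node $v$ has been updated at most $48s_v^{-2}\ln M$ times. So (E4) requires at most $B$ updates in all. By Lemma \ref{lem-select}(iii), each round ends the run or contains an update with conditional probability at least $1/(32k)$. Since $T/(32k)\ge2B$, Chernoff's bound shows that (E4) has probability at most $e^{-B/4}\le\beta/4$. Hence, with probability at least $1-\beta$, the runs agree and (E1) occurs.
\end{proof}

\section{Optimization over probability measures}\label{sec-measure}

From now on, constants may depend on $d,p,\alpha$. Halve $Q$ repeatedly, cycling through the coordinates. At depth $j$ this gives a partition of $Q$ into $2^j$ boxes of diameter at most
\[
h_j=2\sqrt d\;2^{-j/d}.
\]
For a box $v$ of depth $j$ we write $h(v)=h_j$. Given a finite tree $\bT$ of such boxes with root $Q$, we identify each leaf with the Dirac mass at its centre. We let $F$ be the restriction of $G$ to $\Sigma$, and we let $\nu$ give each leaf its $\mu^*$-mass.

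Since $\mu^*=\sum_v\omega_v\,\mu^*|_v$, transport within the boxes gives
\begin{equation}\label{transport}
\cW_p(\mu,\mu^*)^p\le\sum_{v\in\bT}\omega_v\,\mu^*(v)\,h(v)^p\qquad\text{for }\mu\in\cN(\nu).
\end{equation}
Also, $\cW_p(x,y)^p\le d^{p/2}\|x-y\|_{TV}$ for $x,y\in\Sigma$, so that
\begin{equation}\label{modulus}
\varpi(t)\le\big(\sqrt d\;t^{1/p}\big)^\alpha .
\end{equation}

\subsection{The worst-case upper bound}\label{sec-upper}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm-main}]
Let $D$ be the least integer with $h_D^\alpha\le\delta/4$. Let $\bT$ be the complete tree of depth $D$, which has $n=2^D\le Cr^{-d}$ leaves. Take $\beta=1/10$, $\kappa=\frac12(h_D/\sqrt d)^p$ and
\begin{equation}\label{steps}
s_v=\frac1{2D}\Big(\frac{h_D}{h(v)}\Big)^\sigma .
\end{equation}
Then $\omega_v=\omega_j$ depends only on the depth $j$ of $v$, and $\sum_{j=0}^D\omega_jh_j^\sigma\le\frac32h_D^\sigma$.

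Each $\mu\in\cN(\nu)$ is a mixture $\sum_{j=0}^D\omega_j\nu_j$, where $\nu_j$ and $\mu^*$ give the same mass to every box of depth $j$. In particular, $\cW_p(\nu_j,\mu^*)\le h_j$. In the convex case,
\[
G(\mu)-\cV_0\le\sum_j\omega_j\big(G(\nu_j)-\cV_0\big)\le\sum_j\omega_jh_j^\alpha\le\tfrac32h_D^\alpha .
\]
In the quasiconvex case, \eqref{transport} gives $\cW_p(\mu,\mu^*)^p\le\frac32h_D^p$, and the same bound follows. By \eqref{modulus}, $\varpi(2\kappa)\le h_D^\alpha$. So Algorithm \ref{alg} reaches accuracy $\frac72h_D^\alpha\le\delta$, by Theorem \ref{thm-tree}. Finally,
\[
A=4D^2\sum_{j<D}2^j\,2^{2\sigma(D-j)/d}\le4D^3n^{\max\{1,2\sigma/d\}},
\]
and both $D$ and $\ln M$ are at most $C\ell$.
\end{proof}

\begin{rmk}
For comparison, consider one pass of the cloud-weight scheme \cite[Algorithm 2]{Qiu} on $[0,1]$, with $N$ particles started at $0$ and $S$ sampled clouds per step. Whatever the weights are, the drift of the barycentre at time $t$ is $(1-t)^{-1/2}$ times a convex combination of $S$ centred Gaussian vectors with covariance $I_d/N$. Its expected total displacement along a unit vector $e$ is therefore at most $2\sqrt{2\ln S/N}$. Already for $G(\mu)=\int|x-e|\,d\mu$, an expected error of at most $\frac12$ requires $S\ge e^{N/32}$.
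\end{rmk}

\subsection{Adaptation to the intrinsic dimension}

\begin{proof}[Proof of Theorem \ref{thm-adapt}]
Constants may now also depend on $K$. Put $r_j=\sqrt d\,2^{-j}$ and $K_1=12\cdot3^{1/\alpha}K$. Let $L_*$ be the least integer with $r_{L_*}\le r$. We construct finitely supported measures $\mu_0,\dots,\mu_{L_*}$ on $Q$ such that, with probability at least $9/10$,
\begin{equation}\label{induct}
\cW_p(\mu_j,\mu^*)\le r_j
\end{equation}
for all $j$. Any Dirac mass in $Q$ serves as $\mu_0$. Let $1\le L\le L_*$, and assume \eqref{induct} for $j<L$.

\textbf{Step 1.} For $j<L$, let $Z_j\subset Q$ be a set of least cardinality with $\|\dist(\cdot,Z_j)\|_{L^p(\mu_j)}\le2r_j$. Choosing it requires no comparisons. Put $g_j=r_j+\dist(\cdot,Z_j)$. By \eqref{induct} and Minkowski's inequality,
\[
|Z_j|\le q(r_j),\qquad\|g_j\|_{L^p(\mu^*)}\le4r_j .
\]
Call a box $v$ \emph{$j$-large} if $K_1h(v)>\inf_vg_j$. The root is $0$-large, and the parent of a $j$-large box is $j$-large. Let $\bT$ be the tree whose internal nodes are the boxes that are $j$-large for some $j<L$, and let $j(v)$ be the least such $j$.

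Internal nodes satisfy $K_1h(v)>r_{L-1}$, so $\bT$ has depth $D\le CL$. By a volume comparison, there are at most $C|Z_j|$ boxes of each depth that are $j$-large. We let $\mu_L$ be the output of Algorithm \ref{alg} with
\[
s_v=\frac1{2DL}\Big(\frac{r_L}{K_1r_{j(v)}}\Big)^p,\qquad\kappa=\frac12\Big(\frac{r_L}{K_1\sqrt d}\Big)^p,\qquad\beta=\frac1{10L_*}.
\]

\textbf{Step 2.} If $j(v)=j\ge1$, then $v$ is not $(j-1)$-large, so $h(v)\le g_{j-1}$ on $v$. If $j(v)=0$, then $h(v)\le2r_0$. Each point of $Q$ lies in at most $D$ internal nodes. Therefore
\[
\sum_{v:\,j(v)=j}\mu^*(v)h(v)^p\le D(8r_j)^p\qquad\text{for every }j<L .
\]
The leaves are disjoint and not $(L-1)$-large, so the corresponding sum over the leaves is at most $(8r_L/K_1)^p$. By \eqref{transport}, every $\mu\in\cN(\nu)$ satisfies $\cW_p(\mu,\mu^*)^p\le\frac32(8r_L/K_1)^p$. By Theorem \ref{thm-tree} and \eqref{modulus}, with probability at least $1-\beta$,
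\[
G(\mu_L)-\cV_0\le3(12r_L/K_1)^\alpha=(r_L/K)^\alpha .
\]
Then \eqref{growth} gives \eqref{induct} for $j=L$.

\textbf{Step 3.} At stage $L$,
\[
A\le CL^5\sum_{j<L}q(r_j)\Big(\frac{r_j}{r_L}\Big)^{2p}\le CC_*L^6\,r_L^{-\max\{d_*,2p\}}.
\]
Moreover $\ln M\le C\ln(1/r)$, because $q(r_j)\le Cr_j^{-d}$ always holds. Summing over $L\le L_*$ gives the stated number of comparisons. The optimality of the exponent is Proposition \ref{prop-nonconvex}(ii) below.
\end{proof}

\subsection{The regularized control problem, and an example}

\begin{proof}[Proof of Corollary \ref{cor-control}]
Apply Theorem \ref{thm-main} with $\delta=\eps$, and suppose that the output $\hat\mu=\sum_j\hat\mu_j\delta_{c_j}$ satisfies $G(\hat\mu)\le\cV_0+\eps$. As in \cite{Qiu}, we steer by a Brownian bridge that is stopped early. Put $\tau=\eps^{2/\alpha}/d$. Let $\hat\theta=0$ for $t>1-\tau$, and for $t\le1-\tau$ let
\[
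\hat\theta(t,x)=\partial_x\ln\sum_j\hat\mu_j\exp\Big(\frac{|c_j-x_0|^2}2-\frac{|c_j-x|^2}{2(1-t)}\Big).
\]
This drift is Lipschitz in $x$. By Doob's $h$-transform, on $[0,1-\tau]$ the controlled process has the law of a Brownian bridge $B$ from $x_0$ to an endpoint $\xi\sim\hat\mu$. Furthermore, $\hat\theta(t,B_t)=\E[(\xi-B_t)/(1-t)\mid B_t]$. We have
\[
\E|\xi-B_t|^2=(1-t)^2\E|\xi-x_0|^2+d\,t(1-t)\le d(1-t).
\]
Hence $\E\int_0^1|\hat\theta|^2dt\le d\ln(1/\tau)$ by Jensen's inequality, and $\cW_2(\mathcal L(X_1),\hat\mu)^2\le2d\tau$. The cost is therefore at most $\cV_0+3\eps+\frac{d\eps}2\ln(1/\tau)$.

Conversely, if a control has cost at most $\cV_0+C\eps\ln(1/\eps)$, then $G$ satisfies the same bound at its terminal law. So the lower bound in \eqref{main} applies with $\delta=C\eps\ln(1/\eps)$.
\end{proof}

Theorem \ref{thm-tree} also covers singular functionals that violate Assumption \ref{ass}.

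\begin{exam}[Logarithmic interaction]
Let $d=2$, and consider a functional of the form used in the double hula hoop example of \cite{Qiu}:
\[
G(\mu)=\int V\,d\mu-\frac12\iint\ln|x-y|\,\mu(dx)\mu(dy).
\]
Assume that $V$ is Lipschitz on $Q$, with any number of wells, and that a minimizer $\mu^*$ has a bounded density supported in $Q$. Use the complete tree of depth $D$ and the steps \eqref{steps} with $\sigma=1$, but identify each leaf with the uniform law on it. The logarithmic energy is nonnegative on signed measures of total mass zero. So $F$ is a convex quadratic function with coefficients $O(D)$, and $\varpi(t)\le CDt$.

Let $\nu_j$ be as in Section \ref{sec-upper}. Each box of depth $j$ has mass at most $Ch_j^2$. A pair of such boxes at distance $t\ge h_j$ contributes at most $Ch_j^5/t$ to $G(\nu_j)-G(\mu^*)$. Each of the $O(h_j^{-2})$ remaining pairs contributes at most $CDh_j^4$, and $V$ contributes at most $Ch_j$. Hence $G(\nu_j)-\cV_0\le CDh_j$. With $\kappa=h_D$, the error of Algorithm \ref{alg} is at most $CDh_D$. Accuracy $\delta$ thus costs $\delta^{-2}$ comparisons of histograms, up to logarithms.
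\end{exam}

\section{Lower bounds}\label{sec-lower}

The Euclidean lower bound does not carry over directly, since one evaluation at a diffuse measure inspects all of $Q$. We use the following version of the posterior mean estimate of \cite{ZZQL}. Appendix \ref{app-posterior} gives a short proof by a different argument.

\begin{lem}\label{lem-posterior}
Let $a_1,\dots,a_k$ be independent standard Gaussian vectors in $\bR^n$, with average $\bar a$. Suppose that an algorithm observes $\max_i\ip{a_i}y$ at $T$ adaptively chosen points $y\in\bR^n$ and returns $\hat y\in[-1,1]^n$. Then
\[
|\E\ip{\bar a}{\hat y}|\le\frac1k\sqrt{6nT\ln(2k)} .
\]
\end{lem}

For a large integer $n$, fix $2n$ sites $z_j^\pm\in Q$, $1\le j\le n$, at mutual distances at least $4h$, where $h=cn^{-1/d}$. For $y\in[-1,1]^n$, put
\[
\mu_y=\frac1n\sum_{j=1}^n\Big(\frac{1+y_j}2\,\delta_{z_j^+}+\frac{1-y_j}2\,\delta_{z_j^-}\Big).
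\]

\begin{proof}[Proof of the lower bound in Theorem \ref{thm-main}]
Let $1\le k\le n/\ln^2n$. Take $a_1,\dots,a_k$ as in Lemma \ref{lem-posterior}, and put
\[
\Lambda=3\sqrt{\ln n},\qquad b=\E\|\bar a\|_1=n\sqrt{2/(\pi k)},\qquad y^*=-\sgn\bar a .
\]

\textbf{Step 1.} Let $\Omega_0$ be the event that $\max_i\|a_i\|_\infty\le\Lambda$ and $\max_i\ip{a_i}{y^*}\le-0.9\,b$. We claim that $\bP(\Omega_0)\to1$ as $n\to\infty$, uniformly in $k$. The first condition follows from a union bound. For the second, $\ip{\bar a}{y^*}=-\|\bar a\|_1$ has mean $-b$ and variance at most $n/k=o(b^2)$. Given $\bar a$, each $\ip{a_i-\bar a}{y^*}$ is centred Gaussian with variance at most $n$. So, with probability tending to one, all of them are at most $2\sqrt{n\ln n}=o(b)$.

\textbf{Step 2.} We construct the functionals. Let $\psi(t)=\min\{1,(2-t)_+\}$ and
\[
\psi_j(x)=\psi(|x-z_j^+|/h)-\psi(|x-z_j^-|/h),\qquad y_j(\mu)=n\int\psi_j\,d\mu,
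\]
so that $y(\mu_y)=y$. Define the convex functions
\[
\varphi(y)=\max_i\ip{a_i}y+\Lambda\sum_j(|y_j|-1)_+,\qquad\cE(\mu)=\frac{\big(\varphi(y(\mu))+0.9\,b\big)_+}{2\Lambda n}.
\]
Assume $\Omega_0$ for the rest of this step. Then $\cE(\mu_{y^*})=0$, and $\varphi$ is $2\Lambda$-Lipschitz for $\|\cdot\|_1$. Hence, for any $\mu,\mu'$, there is a function $\bar\psi=\sum_j\pm\psi_j$ with
\[
|\cE(\mu')-\cE(\mu)|\le\int\bar\psi\,d(\mu'-\mu).
\]
This function is bounded by $1$, is $(1/h)$-Lipschitz, and is constant on the ball of radius $h$ around each site.

For the convex class, take $G=\frac12h^\alpha\cE$. It satisfies Assumption \ref{ass}, because $\min\{2,\cW_1/h\}\le2(\cW_p/h)^\alpha$.

For the quasiconvex class, let $\varrho(x)$ be the distance from $x$ to the nearest site, and take
\[
G=\big(\tfrac12\Psi^{1/p}\big)^\alpha,\qquad\Psi(\mu)=h^p\cE(\mu)+\int\varrho^p\,d\mu .
\]
This $G$ is quasiconvex because $\Psi$ is convex. Let $t=|x-x'|$. If $\varrho(x)+t\le h$, then $\bar\psi(x)=\bar\psi(x')$. Thus $h^p|\bar\psi(x')-\bar\psi(x)|\le t(\varrho(x)+t)^{p-1}$ in all cases, and
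\[
h^p|\bar\psi(x')-\bar\psi(x)|+\varrho(x')^p\le(\varrho(x)+2t)^p .
\]
Integrate this against an optimal coupling of $\mu$ and $\mu'$. Minkowski's inequality then gives $\Psi(\mu')^{1/p}\le\Psi(\mu)^{1/p}+2\cW_p(\mu,\mu')$. So Assumption \ref{ass} holds again.

In both cases $\cV_0=G(\mu_{y^*})=0$, and $G(\mu)\le\delta$ implies $\cE(\mu)\le C(r/h)^\sigma$.

\textbf{Step 3.} Suppose that, for a small enough constant $c$,
\begin{equation}\label{choice}
r\le c\,n^{-1/d}(k\ln n)^{-1/(2\sigma)} .
\end{equation}
Then $G(\mu)\le\delta$ implies $\varphi(y(\mu))\le-b/2$. Take an algorithm that reaches accuracy $\delta$ with $T$ evaluations, and run it on the random functional $G$, which is also defined off $\Omega_0$. Each value $G(\mu)$ is a known function of $\mu$ and $\max_i\ip{a_i}{y(\mu)}$. So Lemma \ref{lem-posterior} applies to the projection $\hat y$ of $y(\hat\mu)$ onto $[-1,1]^n$.

On $\Omega_0$ we have $\ip{\bar a}{\hat y}\le\max_i\ip{a_i}{\hat y}\le\varphi(y(\hat\mu))$. Thus, for large $n$, $\ip{\bar a}{\hat y}\le-b/2$ with probability at least $0.8$. Since always $\ip{\bar a}{\hat y}\le\|\bar a\|_1$,
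\[
\E\ip{\bar a}{\hat y}\le-0.4\,b+0.2\,b+\sqrt{n/k}\le-0.1\,b .
\]
Lemma \ref{lem-posterior} now yields $T\ge c\,nk/\ln(2k)$.

For $k=1$, condition \eqref{choice} allows $n\asymp r^{-d}\ell^{-d/(2\sigma)}$. For $k=\lfloor n/\ln^2n\rfloor$, it allows $n\asymp r^{-2\sigma d/(d+2\sigma)}$, and then $T\ge cn^2/\ln^3n$. These are the two lower bounds in \eqref{main}. The second exponent exceeds $d$ exactly when $d<2\sigma$.
\end{proof}

The remaining bounds follow from a standard packing argument.

\begin{prop}\label{prop-nonconvex}
\begin{enumerate}
\item[(i)] For the class of all functionals satisfying Assumption \ref{ass}, $\Eval(\delta)\ge\exp(c\,\delta^{-d/\alpha})$ for small $\delta$.
\item[(ii)] Let $G=\cW_p(\cdot,\mu^*)^\alpha$, where $\mu^*$ is an unknown measure on a face of $Q$ of dimension $d_*\ge1$. For small $r$, finding $\mu^*$ to within $r$ with probability $9/10$ takes at least $cr^{-d_*}$ comparisons.
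\end{enumerate}
\end{prop}

\begin{proof}
By Hoeffding's inequality and a greedy choice, there is a set $\mathcal C\subset\{-1,1\}^n$ of at least $e^{n/8}$ vectors, any two of which differ in at least $n/4$ places. The measures $\mu_y$, $y\in\mathcal C$, are then at mutual $\cW_p$-distances at least $h$. Take $n$ as large as possible subject to $r<h/2$, where $r=\delta^{1/\alpha}$ in (i). Fix the random seed of the algorithm, and draw $y$ uniformly from $\mathcal C$.

For (i), let $G=\min\{\cW_p(\cdot,\mu_y),h/2\}^\alpha$. This functional is constant outside the open ball of radius $h/2$ around $\mu_y$. These balls are disjoint, and a successful output lies in the right one. So $T$ evaluations succeed with probability at most $(T+1)/|\mathcal C|$.

For (ii), place the sites on the face, so that $h=cn^{-1/d_*}$, and let $\mu^*=\mu_y$. With $T$ comparisons there are at most $2^T$ outputs, each successful for at most one $y$. The probability of success is thus at most $2^T/|\mathcal C|$.
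\end{proof}

\section{Conclusion}\label{sec-conclusion}

In every dimension $d\ge2$, passing from points to probability measures changes the number of queries in derivative-free global optimization only by logarithmic factors, provided that the objective is convex along mixtures. Neither differentiability nor numerical values are needed. For general H\"older functionals the number of queries is exponential in $\delta^{-d/\alpha}$, so no localization of the weights in \cite{Qiu} can be efficient for all of them.

Below the critical dimension $2\sigma$ we have shown that the problem over measures is strictly harder than the Euclidean one, but we have not found its exponent. For the convex class this concerns only $d=1$ and $\alpha>\frac12$; for $\alpha=1$ the exponent lies between $\frac43$ and $2$. Our bounds count exact comparisons of nearby measures. They do not cover additive noise in the values of $G$, and we have not tried to optimize the logarithmic factors.

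\appendix
\section{Proof of Lemma \ref{lem-select}}\label{app-select}

\begin{proof}
The \emph{magnitude test} $\mathsf M(z,z')$ makes sign tests in the directions $z+z'$ and $z-z'$, and is positive if the answers agree. At a flat point it correctly decides whether $|\ip fz|>|\ip f{z'}|$, provided that these two numbers differ by more than $\eta(|z|+|z'|)$.

\textbf{Step 1.} We describe the procedure. Split $\bI$ into two nearly equal parts, and continue recursively down to singletons. This gives at most $2n$ \emph{groups}, arranged in at most $2+\log_2n\le k$ generations of disjoint groups. All random variables below are independent.
\begin{enumerate}
\item Form $y_j=\sum_v\xi_{jv}z_v$, $1\le j\le k$, with standard Cauchy variables $\xi_{jv}$. Start with $y=y_1$. For $j=2,\dots,k$, replace $y$ by $y_j$ if $\mathsf M(y_j,y)$ is positive.
\item Draw $U_v$, $v\in\bI$, uniformly from $(0,1)$. A group $I$ \emph{passes} if more than half of $k$ tests $\mathsf M(\sum_{v\in I}Z_vz_v/U_v,\,y)$ are positive, where each test uses fresh standard Gaussian variables $Z_v$. Test $\bI$, and then the two parts of each group that passes. If more than $k$ groups of one generation pass, stop and return $J=\emptyset$.
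\item For each singleton $\{v\}$ that passes, put $v$ in $J$ if $\mathsf M(z_v/U_v,2y)$ is positive. Let $\varsigma_v$ be the result of the sign test in the direction $z_v$.
\end{enumerate}
This takes at most $Ck^3$ sign tests.

Put $\tau=2|\ip fy|$ and $b_v=a_v/U_v$. Define $J^\circ=\{v:|b_v|>\tau\}$ if $\tau\ge\|a\|_1$, and $J^\circ=\emptyset$ otherwise. Since $\tau$ is independent of the $U_v$, assertion (ii) holds with $\chi=\E[\tau^{-1}1_{\{\tau\ge\|a\|_1\}}]$.

\textbf{Step 2.} Draw all the variables in advance. There are at most $4kn^2$ of them. Each of $|\xi_{jv}|$, $1/U_v$ and $|Z_v|$ exceeds $\Gamma=32kn^2/\gamma$ with probability at most $1/\Gamma$. So the event $\Omega_1$ that none does has probability at least $1-\gamma/8$. On $\Omega_1$, the arguments of all magnitude tests have norm at most $4n\Gamma^2$.

Let $\vartheta=c_1\gamma/(kn)$ with a small constant $c_1$. If $C_0'$ is large, then $8n\Gamma^2\eta\le\vartheta a_0$. On $\Omega_1$, a magnitude test is then correct whenever the two magnitudes differ by more than $\vartheta\|a\|_1$.

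The variables $\ip f{y_j}/\|a\|_1$ are independent and standard Cauchy. Their largest absolute value is below $1$ with probability $2^{-k}$, and above $4k$ with probability at most $1/(2\pi)$. On $\Omega_1$,
\[
|\ip fy|\ge\max_j|\ip f{y_j}|-k\vartheta\|a\|_1,\qquad k\vartheta\le\tfrac12 .
\]
Therefore
\begin{equation}\label{tau}
\bP(\tau<\|a\|_1)\le\gamma/4,\qquad\bP\big(\|a\|_1\le\tau\le8k\|a\|_1\big)\ge\tfrac12 .
\end{equation}
Given $\tau$ in the latter range, $J^\circ$ is nonempty with probability at least $1-e^{-\|a\|_1/\tau}\ge1/(16k)$. This proves (iii).

\textbf{Step 3.} Condition on the Cauchy variables, and assume $\tau\ge\|a\|_1$. Write $|b_I|^2=\sum_{v\in I}b_v^2$. We claim that, if $c_1$ is small and $C_0$ is large, each of the following fails with probability at most $\gamma/8$.
\begin{enumerate}
\item[(A)] In every possible test of stages 2 and 3, the two magnitudes differ by more than $\vartheta\tau$.
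\item[(B)] With exact tests, every group with $|b_I|\ge\tau$ passes, and no group with $|b_I|\le\tau/2$ passes.
\item[(C)] Each generation contains at most $k$ groups with $|b_I|>\tau/2$.
\end{enumerate}
The tests compare $|b_I||Z|$ with $\tau/2$, where $Z$ is standard Gaussian and independent of the $U_v$, or they compare $|a_v|/U_v$ with $\tau$. Since $\ln|Z|$ and $\ln U_v$ have bounded densities, each of these at most $3kn$ tests violates (A) with probability at most $C\vartheta$.

Claim (B) follows from Hoeffding's inequality, because $\bP(|Z|>\frac12)>0.6$ and $\bP(|Z|>1)<0.4$.

For (C), note that $\E\min\{1,t^2/U_v^2\}\le2t$ for $t\ge0$. The number of groups in a generation with $|b_I|>\tau/2$ is a sum of independent indicators, with mean at most
\[
\sum_v\E\min\{1,4b_v^2/\tau^2\}\le4\|a\|_1/\tau\le4 .
\]
It exceeds $k$ with probability at most $e^{4(e-1)-k}$, and a union bound over the generations proves the claim.

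When $\Omega_1$, (A), (B) and (C) hold, all magnitude tests of stages 2 and 3 are correct, and the search is not stopped. Every group that meets $J^\circ$ passes, so $J=J^\circ$. For $v\in J^\circ$ we have $|\ip f{z_v/U_v}|>\tau\ge\eta|z_v/U_v|$, so $\varsigma_v=\sgn a_v$. With \eqref{tau}, the total probability of failure is at most $\gamma$. This proves (i).
\end{proof}

\section{Proof of Lemma \ref{lem-posterior}}\label{app-posterior}

\begin{proof}
We may fix the random seed. Let $y_t$ be the queries and $V_t=\max_i\ip{a_i}{y_t}$ the answers. Let $I_t$ be the least index attaining the maximum, and put $I=(I_1,\dots,I_T)$. Let $\cT$ be the $\sigma$-field generated by $I$ and the answers. Write $a=(a_1,\dots,a_k)\in\bR^{nk}$ and $m=(m_1,\dots,m_k)=\E[a\mid\cT]$.

\textbf{Step 1.} Fix a string $\iota\in\{1,\dots,k\}^T$. Run the algorithm again, this time answering its $t$-th query $y_t^\iota$ by the linear measurement $V_t^\iota=\ip{a_{\iota_t}}{y_t^\iota}$. Let $\cT_\iota$ be generated by these answers. Let $P_\iota$ be the orthogonal projection of $\bR^{nk}$ onto the span of the $T$ measured directions; it is block diagonal.

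We apply Gaussian conditioning one measurement at a time. This shows that $P_\iota$ and $P_\iota a$ are $\cT_\iota$-measurable and that, given $\cT_\iota$, the vector $a$ is Gaussian with mean $P_\iota a$ and covariance $\mathrm{Id}-P_\iota$. Each measurement adds to $|P_\iota a|^2$ either zero or the square of a fresh standard Gaussian variable. Hence
\begin{equation}\label{chi}
\E\exp\big(|P_\iota a|^2/4\big)\le2^{T/2}.
\end{equation}

By induction on $t$, we have $I=\iota$ if and only if $\ip{a_i}{y_t^\iota}\le V_t^\iota$ for all $i$ and $t$, with strict inequality when $i<\iota_t$. On this event the two runs coincide. So, on $\{I=\iota\}$, the law of $a$ given $\cT$ is its law given $\cT_\iota$, further conditioned on these inequalities. Given $\cT_\iota$, the blocks $a_i$ are independent and each inequality involves one block. Therefore the blocks are also independent given $\cT$. For $i\ne j$, it follows that $\E\ip{m_i}{m_j}=\E\ip{a_i}{a_j}=0$, and so
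\begin{equation}\label{orth}
\E\Big|\sum_im_i\Big|^2=\E|m|^2 .
\end{equation}

\textbf{Step 2.} Put $p_\iota=\bP(I=\iota\mid\cT_\iota)$. Conditioning a standard Gaussian vector on an event of probability $p_\iota$ moves its mean by at most $\sqrt{2\ln(1/p_\iota)}$. This follows from Jensen's inequality applied to the exponential of a linear form. Here the shift is orthogonal to $P_\iota a$, so
\[
|m|^2\le|P_Ia|^2+2\ln(1/p_I).
\]
There are $k^T$ strings. By \eqref{chi} and Jensen's inequality,
\[
\E|P_Ia|^2\le4\ln\big(k^T2^{T/2}\big),\qquad\E\ln\frac1{p_I}\le\ln\sum_\iota\E\frac{1_{\{I=\iota\}}}{p_\iota}\le T\ln k .
\]
Thus $\E|m|^2\le6T\ln(2k)$. Since $\hat y$ is $\cT$-measurable, $\E\ip{\bar a}{\hat y}=\frac1k\E\ip{\sum_im_i}{\hat y}$. The lemma follows from \eqref{orth}, the bound $|\hat y|\le\sqrt n$, and the Cauchy--Schwarz inequality.
\end{proof}

{\footnotesize
\begin{thebibliography}{99}
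\setlength{\itemsep}{0pt}
\bibitem{AKO} A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. \emph{FOCS}, 2011.
\bibitem{Cai} H. Cai, D. McKenzie, W. Yin and Z. Zhang. A one-bit, comparison-based gradient estimator. \emph{Appl. Comput. Harmon. Anal.} 60, 2022.
\bibitem{CGGG} N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. \emph{COLT}, 2017.
\bibitem{CRW} F. Chen, Z. Ren and S. Wang. Entropic fictitious play for mean field optimization problem. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{CQ} H. Cheung and J. Qiu. SCMO: Stochastic control for optimization over probability measures on infinite-dimensional spaces. arXiv:2609.14548, 2026.
\bibitem{Chizat} L. Chizat. Convergence rates of gradient methods for convex optimization in the space of measures. \emph{Open J. Math. Optim.} 3, 2022.
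\bibitem{DHS} J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.} 12, 2011.
\bibitem{FG} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{GK} M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. \emph{Oper. Res. Lett.} 18, 1995.
\bibitem{HRSS} K. Hu, Z. Ren, D. \v Si\v ska and \L. Szpruch. Mean-field Langevin dynamics and energy landscape of neural networks. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 57, 2021.
\bibitem{Indyk} P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM} 53, 2006.
\bibitem{JNR} K. Jamieson, R. Nowak and B. Recht. Query complexity of derivative-free optimization. \emph{NeurIPS}, 2012.
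\bibitem{JST} H. Jowhari, M. Sa\u glam and G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. \emph{PODS}, 2011.
\bibitem{KL} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{Kerger} P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.
\bibitem{LSV} Y. T. Lee, A. Sidford and S. Vempala. Efficient convex optimization with membership oracles. \emph{COLT}, 2018.
\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Novak} E. Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Math. 1349, Springer, 1988.
\bibitem{Protasov} V. Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. \emph{Math. Notes} 59, 1996.
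\bibitem{Qiu} J. Qiu. Stochastic control methods for optimization. arXiv:2601.01248, 2026.
\bibitem{SX} K. Scheinberg and Z. Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867, 2026.
\bibitem{WB} J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli} 25, 2019.
\bibitem{ZZQL} H. Zhang, C. Zhang, Z. Qi and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.
\bibitem{ZJBP} M. Zinkevich, M. Johanson, M. Bowling and C. Piccione. Regret minimization in games with incomplete information. \emph{NeurIPS}, 2007.
\end{thebibliography}
}

\end{document}
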